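\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\pmb{x}}
\newcommand{\by}{\pmb{y}}
\newcommand{\bz}{\pmb{z}}
\newcommand{\bc}{\pmb{c}}
\newcommand{\lc}{\underline{\pmb{c}}}

\title{Locally Budgeted Uncertainty without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under locally budgeted uncertainty, the items of a combinatorial problem are divided into $K$ regions, and an adversary has one budget per region for raising costs. Goerigk and Lendl showed that the min-max problem reduces to $2^K$ nominal problems. Their proof dualizes the adversarial problem and establishes an integrality property of the dual.

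We give a direct proof of a few lines that needs no linear programming. In each region, the adversary gains the smaller of two obvious upper bounds, and the theorem follows by exchanging two minima.

The same formula shortens the proofs for an unbounded number of regions. In particular, it solves the robust selection problem without sorting. We also show that a deterministic black-box algorithm cannot make do with fewer than $2^K$ nominal problems.
\end{abstract}

\section{Introduction}

A nominal combinatorial problem on the items $[n]=\{1,\ldots,n\}$ is given by a nonempty set $\X\subseteq\{0,1\}^n$ and a cost vector $\bc$, and reads
\begin{align*}
\min\ & \bc^t\bx\\
\text{s.t. } & \bx\in\X.
\end{align*}
If we only know that $\bc$ lies in an uncertainty set $\cU$, we may judge each solution by its worst case. This gives the robust problem
\[
\min_{\bx\in\X} F(\bx), \qquad\text{where } F(\bx)=\max_{\bc\in\cU}\bc^t\bx.
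\]
Its complexity depends on the shape of $\cU$. Lists of scenarios tend to make it NP-hard \cite{KY}, whereas the budgeted sets of Bertsimas and Sim \cite{BS} preserve polynomial solvability. So do sets defined by a fixed number of knapsack constraints \cite{Poss}.

Goerigk and Lendl \cite{GL} proposed locally budgeted sets. Given a partition of $[n]$ into nonempty regions $P_1,\ldots,P_K$, lower costs $\underline{c}_i$, deviations $d_i\ge0$ and budgets $\Gamma_j\ge0$, these are defined by
\[
\cU=\Big\{\lc+\pmb{\delta} \;:\; 0\le\delta_i\le d_i\ \ \forall i\in[n],\quad \sum_{i\in P_j}\delta_i\le\Gamma_j\ \ \forall j\in[K]\Big\}.
\]
Their main theorem \cite[Theorem~1]{GL} decomposes the robust problem into $2^K$ nominal problems. (We refer throughout to the 2020 arXiv version of \cite{GL}.) The proof follows the pattern of \cite{BS}. It applies strong duality to obtain a mixed-integer program with $n+K$ new variables, eliminates $n$ of them, proves that the other $K$ can be taken binary, and enumerates these. Crema \cite{Crema} builds on the same derivation to study varying budgets. Yaman \cite{Yaman} extends the theorem to laminar families with lower and upper bounds on the deviations.

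In this paper we remove everything that precedes the enumeration, and write down a worst-case scenario instead. The ingredients are elementary and have precedents. For $K=1$, the reduction to two nominal problems is well known (see, e.g., \cite[Section~3.3]{GLW}). The one-region case of our formula~\eqref{eq:closed} is stated in \cite{GL} itself, in the later proof of their Theorem~5, where it is tied to the two values of the dual variable. Writing the cost of each group of items as a minimum of affine functions, and enumerating the choices, is a device used for cooperative cuts by Kohli, Osokin and Jegelka \cite{KOJ}. What we add is the observation that, once the formula is proved directly and placed first, the dual program and its integrality lemma are no longer needed.

Section~\ref{sec:formula} derives the formula and Section~\ref{sec:constant} deduces the decomposition theorem. These two short proofs are the whole argument, and they use no outside result. Section~\ref{sec:unbounded} applies the formula to the remaining theorems of \cite{GL}, and shows that the number $2^K$ is best possible. Section~\ref{sec:conclusions} compares the two approaches.

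\section{Theoretical Results}

\subsection{A Closed Formula}\label{sec:formula}

For a solution $\bx$, let $D_j(\bx)=\sum_{i\in P_j}d_ix_i$ be the total deviation of the items it takes from region $P_j$.

\begin{lemma}\label{lem:closed}
Every $\bx\in\{0,1\}^n$ satisfies
\begin{equation}\label{eq:closed}
F(\bx)=\lc^t\bx+\sum_{j\in[K]}\min\{\Gamma_j,\,D_j(\bx)\}.
\end{equation}
\end{lemma}

\begin{proof}
The extra cost $\sum_{i\in P_j}\delta_ix_i$ in region $P_j$ is at most $\Gamma_j$ and at most $D_j(\bx)$. To attain the smaller bound, set $\delta_i=d_ix_i$ on $P_j$, and multiply these values by $\Gamma_j/D_j(\bx)$ if $D_j(\bx)>\Gamma_j$. The regions are disjoint, so this can be done in all of them at once.
\end{proof}

\subsection{Constant Number of Regions}\label{sec:constant}

For $S\subseteq[K]$, put $\Gamma(S)=\sum_{j\in S}\Gamma_j$. Define the cost vector $\bc^S$ by setting, for $i\in P_j$,
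\[
c^S_i=\begin{cases}\underline{c}_i & \text{if } j\in S,\\ \underline{c}_i+d_i & \text{if } j\notin S.\end{cases}
\]

\begin{theorem}[{\cite[Theorem~1]{GL}}]\label{thm:main}
The robust problem decomposes into $2^K$ nominal problems:
\begin{equation}\label{eq:main}
\min_{\bx\in\X}F(\bx)=\min_{S\subseteq[K]}\Big(\Gamma(S)+\min_{\bx\in\X}\,(\bc^S)^t\bx\Big).
\end{equation}
If $(S^*,\bx^*)$ attains the right-hand side, then $\bx^*$ is an optimal robust solution. Thus, for constant $K$, a polynomial time algorithm for the nominal problem yields one for the robust problem.
\end{theorem}

\begin{proof}
Choosing one term from each minimum in \eqref{eq:closed} amounts to choosing the set $S$ of regions that contribute $\Gamma_j$. Hence
\begin{equation}\label{eq:envelope}
F(\bx)=\min_{S\subseteq[K]}\Big(\lc^t\bx+\sum_{j\in S}\Gamma_j+\sum_{j\notin S}D_j(\bx)\Big)
=\min_{S\subseteq[K]}\big(\Gamma(S)+(\bc^S)^t\bx\big).
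\end{equation}
Minimizing over $\bx\in\X$ and exchanging the two minima gives \eqref{eq:main}. By \eqref{eq:envelope}, $F(\bx^*)$ is at most $\Gamma(S^*)+(\bc^{S^*})^t\bx^*$, which is the optimal value.
\end{proof}

Note that $\bc^S\ge\lc$, so nonnegative costs stay nonnegative in every subproblem.

\begin{remark}
In \cite{GL}, the theorem is phrased for a reformulation of the robust problem: minimize $\lc^t\bx+\sum_j\Gamma_j\pi_j+\sum_i d_i\rho_i$ over $\bx\in\X$ and $\pmb{\pi},\pmb{\rho}\ge\pmb{0}$, subject to $\pi_j+\rho_i\ge x_i$ for all $j\in[K]$ and $i\in P_j$. Theorem~\ref{thm:main} solves this program too. For every feasible point and every $\lc+\pmb{\delta}\in\cU$,
\[
\sum_i\delta_ix_i\le\sum_j\sum_{i\in P_j}\delta_i(\pi_j+\rho_i)\le\sum_j\Gamma_j\pi_j+\sum_i d_i\rho_i,
\]
so the objective value is at least $F(\bx)\ge F(\bx^*)$. The value $F(\bx^*)=\Gamma(S^*)+(\bc^{S^*})^t\bx^*$ is attained by $\bx^*$, the indicator vector $\pmb{\pi}$ of $S^*$, and $\rho_i=(1-\pi_j)x^*_i$ for $i\in P_j$. The integrality lemma \cite[Lemma~1]{GL} thus becomes a consequence of the theorem.
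\end{remark}

\subsection{Unbounded Number of Regions}\label{sec:unbounded}

From here on, $K$ belongs to the input. Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsubsection{Hardness Results}

In the representative selection problem, the items are also partitioned into parts $T_1,\ldots,T_L$. We only need the case in which a solution takes exactly one item from each part. Goerigk and Lendl give three separate reductions to its robust version \cite[Theorems~2--4]{GL}. The last of them, which we recall now, already implies all three results.

\begin{theorem}[{\cite[Theorem~4]{GL}}]\label{thm:cover}
Set cover reduces in polynomial time to robust representative selection, preserving optimal values and approximation ratios. Each set becomes a region of the same size, and each element lying in $k$ sets becomes a part of size $k$.
\end{theorem}

\begin{proof}
Consider an instance of set cover.

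\smallskip
\noindent\textbf{Given:} Nonempty sets $V_1,\ldots,V_K$ with union $[L]$.

\noindent\textbf{Question:} How few of these sets suffice to cover $[L]$?
\smallskip

For each pair $(\ell,j)$ with $\ell\in V_j$, create an item in part $T_\ell$ and region $P_j$. Let all lower costs be $0$, and all deviations and budgets be $1$. By \eqref{eq:closed}, $F(\bx)$ counts the regions from which $\bx$ takes an item. If $\bx$ is feasible, the corresponding sets form a cover of size $F(\bx)$. Conversely, given a cover $C\subseteq[K]$, take from each part an item $(\ell,j)$ with $j\in C$. This solution satisfies $F(\bx)\le|C|$.
\end{proof}

We combine this with two published facts on minimum vertex cover. It is APX-hard on cubic graphs \cite{AK}. Under the exponential time hypothesis (ETH), it cannot be solved in time $2^{o(N)}$ on graphs with $N$ vertices \cite{IPZ}. As usual, $O^*$ suppresses polynomial factors.

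\begin{corollary}\label{cor:hard}
Robust representative selection with all parts of size two is APX-hard, even if all regions have size at most three. Under ETH, the problem with all parts of size two has no $O^*(2^{o(K)})$ time algorithm. Both lower bounds carry over to shortest paths in series-parallel graphs, to spanning trees, and to $s$-$t$-cuts.
\end{corollary}

\begin{proof}
After deleting isolated vertices, vertex cover is set cover with one set per vertex, namely its incident edges. Theorem~\ref{thm:cover} then gives $K\le N$, parts of size two, and regions whose sizes are the vertex degrees. The first two claims follow.

Now represent each part by two parallel edges, and join these pairs in series. Both the end-to-end paths and the spanning trees are exactly the feasible selections. For cuts, represent each part by its own $s$-$t$-path with two edges. Each bipartition of the vertices that separates $s$ from $t$ cuts exactly one edge per path, and every such choice of edges occurs.
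\end{proof}

The ETH bound in \cite[Theorem~3]{GL} allows parts of size three, and size two is left open there.

We next show that Theorem~\ref{thm:main} cannot be improved as a black-box reduction. The proof uses a hiding set in the sense of Kaibel and Weltge \cite{KW}. See \cite{Buchheim} for earlier oracle lower bounds in robust optimization.

\begin{theorem}\label{thm:oracle}
Suppose a deterministic algorithm finds an optimal robust solution for every instance, and accesses $\X$ only through an oracle that returns some optimal nominal solution for a given cost vector. Then, for every $K\ge1$, it needs at least $2^K$ oracle calls on some instance with $K$ regions and $4K$ items.
\end{theorem}

\begin{proof}
Each region has budget $2$ and consists of two pairs of items. Each pair has one item with $(\underline{c}_i,d_i)=(0,2)$ and one with $(\underline{c}_i,d_i)=(1,0)$. Consider the vectors that take one item from every pair. By \eqref{eq:closed}, a region costs $2$ if its two chosen items have the same type, and $3$ otherwise. Let $Y$ consist of the $2^K$ vectors of total cost $2K$, and let $Z$ consist of the others.

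Take distinct $\by,\by'\in Y$ and a region in which they differ. Swapping their choices in one pair of this region gives $\bz,\bz'\in Z$ with $\by+\by'=\bz+\bz'$. So, for any cost vector, at most one member of $Y$ is strictly cheaper than all of $Z$.

Run the algorithm on $\X=Z$, where it outputs a member of $Z$. If it makes fewer than $2^K$ calls, some $\by\in Y$ is never strictly cheaper than the oracle's answer. The same answers are then valid for $\X=Z\cup\{\by\}$. They lead to the same output, which is now not optimal.
\end{proof}

\subsubsection{A Shortest Path Algorithm for the Selection Problem}

In the selection problem, $\X$ consists of all binary vectors with exactly $p$ ones, where $1\le p\le n$. The algorithm of \cite[Theorem~5]{GL} sorts each region twice, tabulates the regional optima, and merges the tables by dynamic programming, in time $O(n\log n+pn)$. With Theorem~\ref{thm:main}, a single pass suffices.

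\begin{theorem}\label{thm:selection}
For any number of regions, the robust selection problem can be solved in time $O(pn)$.
\end{theorem}

\begin{proof}
Take nodes $v_0,\ldots,v_K$, and join $v_{j-1}$ to $v_j$ by two separate directed chains. Each chain has one step for every item $i\in P_j$, and a step consists of two parallel arcs, \emph{skip} and \emph{take}. Skipping is free. Taking costs $\underline{c}_i$ on the first chain and $\underline{c}_i+d_i$ on the second. The first chain begins with an additional arc of cost $\Gamma_j$.

The paths from $v_0$ to $v_K$ correspond bijectively to the pairs $(S,\bx)$ with $S\subseteq[K]$ and $\bx\in\{0,1\}^n$. Here $S$ records where the first chain is used, and $\bx$ records the items taken. Such a path costs $\Gamma(S)+(\bc^S)^t\bx$. By Theorem~\ref{thm:main}, we need a cheapest path with exactly $p$ take arcs. The graph is acyclic and has $4n+K=O(n)$ arcs. Processing it in topological order, with one distance label for each node and each number $0,\ldots,p$ of take arcs, finds such a path in time $O(pn)$.
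\end{proof}

\section{Conclusions and Further Research}\label{sec:conclusions}

The decomposition theorem of Goerigk and Lendl holds because the worst-case cost is a linear function plus $K$ minima of two affine functions each. This can be read off from an explicit scenario. Table~\ref{tab:compare} lists what is saved by starting from that formula.

\begin{table}[htb]
\centering
\begin{tabular}{l|p{5.4cm}|p{5.4cm}}
Result & Proof in \cite{GL} & Proof here\\
\hline
Decomposition & strong duality, elimination of $\pmb{\rho}$, integrality of $\pmb{\pi}$, enumeration & explicit worst case, exchange of two minima\\
\hline
Hardness & three reductions & only the third of these\\
\hline
Selection & sorting, tables and a dynamic program, $O(n\log n+pn)$ & one acyclic shortest path computation, $O(pn)$
\end{tabular}
\caption{Comparison of the proofs.}\label{tab:compare}
\end{table}

The closing section of \cite{GL} also mentions a different model, in which the budgets bound the relative deviations $\delta_i/d_i$. Formula~\eqref{eq:closed} does not apply to that model, and we claim no simplification for it. It would be interesting to determine the exact number of nominal problems it requires, as Theorems~\ref{thm:main} and~\ref{thm:oracle} do for the model studied here.

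\begin{thebibliography}{99}

\bibitem{AK} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237:123--134, 2000.

\bibitem{BS} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.

\bibitem{Buchheim} C.~Buchheim. A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization. \emph{Discrete Applied Mathematics}, 285:591--593, 2020.

\bibitem{Crema} A.~Crema. Multiparametric robust solutions for combinatorial problems with parameterized locally budgeted uncertainty. arXiv:2301.09161, 2023.

\bibitem{GL} M.~Goerigk and S.~Lendl. Robust combinatorial optimization with locally budgeted uncertainty. arXiv:2008.12076, 2020. Journal version: \emph{Open Journal of Mathematical Optimization}, 2, article no.~3, 2021.

\bibitem{GLW} M.~Goerigk, S.~Lendl, and L.~Wulf. Two-stage robust optimization problems with two-stage uncertainty. \emph{European Journal of Operational Research}, 302(1):62--78, 2022. arXiv:2104.03043.

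\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{KW} V.~Kaibel and S.~Weltge. Lower bounds on the sizes of integer programs without additional variables. \emph{Mathematical Programming}, 154:407--425, 2015.

\bibitem{KOJ} P.~Kohli, A.~Osokin, and S.~Jegelka. A principled deep random field model for image segmentation. In \emph{Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition}, pages 1971--1978, 2013.

\bibitem{KY} P.~Kouvelis and G.~Yu. \emph{Robust Discrete Optimization and Its Applications}. Kluwer, 1997.

\bibitem{Poss} M.~Poss. Robust combinatorial optimization with knapsack uncertainty. \emph{Discrete Optimization}, 27:88--102, 2018.

\bibitem{Yaman} H.~Yaman. A note on robust combinatorial optimization with generalized interval uncertainty. \emph{Open Journal of Mathematical Optimization}, 4, article no.~4, 2023.

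\end{thebibliography}

\end{document}
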